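# Minimax optimal submatrix detection at every error level: Sharp constants and non-asymptotic rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d_1\times d_2$ matrix of independent standard Gaussian noise may hide an $s_1\times s_2$ submatrix whose means are at least $\mu$. Knight and Chhor (2026) found the order of the smallest detectable $\mu$ for every shape, at a fixed risk and up to constants depending on that risk. We determine this quantity up to a factor $1+o(1)$ whenever $s_1/d_1$ and $s_2/d_2$ tend to zero. The result is uniform over the shape and over type I and type II error levels at most $\alpha_0<1/2$. The two levels may vanish at arbitrary and unrelated speeds. As a consequence we obtain exact error exponents, including phases that do not occur for square submatrices. Without any sparsity assumption, we also give an explicit rate that is correct up to absolute constants for every risk in $(0,1)$. It is attained by tests that use one bit per entry.

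## 1 Introduction

Minimax testing theory asks how strong a structured signal must be before it can be told apart from noise. Submatrix detection, motivated by biclustering, is a central instance of this question. We observe
$$\mathbf Y=\mathbf X+\mathbf E\in\mathbb R^{d_1\times d_2},$$
where $\mathbf E$ has independent $N(0,1)$ entries. Let $\Theta(\mu)$ consist of the matrices that vanish outside some set $S_1\times S_2$ with $|S_j|=s_j$ and whose entries on that set are at least $\mu$. We test $H_0:\mathbf X=0$ against $H_1:\mathbf X\in\Theta(\mu)$. The type I error of a test $\Delta$ is $\mathbb P_0(\Delta=1)$, and its type II error is $\sup_{\mathbf X\in\Theta(\mu)}\mathbb P_{\mathbf X}(\Delta=0)$.

**Definition 1.** The *risk* of a test is the sum of its two errors, and $\mathcal R^*(\mu)$ is the infimum of the risk over all tests. For $\eta\in(0,1)$, put $\mu^*(\eta)=\inf\{\mu>0:\mathcal R^*(\mu)<\eta\}$.

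**Definition 2.** Let $\mu^*(\alpha,\beta)$ be the infimum of the $\mu>0$ for which some test has type I error at most $\alpha$ and type II error at most $\beta$.

Theorem 1 of Knight and Chhor (2026) states that, for all $s_1,s_2,d_1,d_2$,
$$\mu^*(\eta)^2\asymp_\eta(\psi_{12}+\psi_{21})\wedge\phi_{12}\wedge\phi_{21},\tag{1}$$
where
$$\psi_{12}=\frac1{s_1}\log\Big(1+\frac{d_2}{s_2^2}\log\Big(e\binom{d_1}{s_1}\Big)\Big),\qquad \phi_{12}=\frac{d_1}{s_1^2}\log\Big(1+\frac{d_2}{s_2^2}\Big),$$
and the other two terms exchange the indices. This leaves open both the leading constant and the dependence on the error level. The latter matters whenever the errors must decay with the dimensions, as in multiple testing. We address the two questions together.

### 1.1 Prior work

Butucea and Ingster (2013) found the sharp detection boundary under conditions that include the balance assumption $s_1\log(d_1/s_1)\asymp s_2\log(d_2/s_2)$. Knight and Chhor (2026) removed all conditions on the shape, at the price of constants.

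Goswami and Mukherjee (2026) study square submatrices whose side is a power of the ambient side. They obtain the exact exponent of $\mathcal R^*$ above the boundary and the order of $1-\mathcal R^*$ below it. They also describe an extension to comparable side lengths. In their setting, the sum test and the scan test suffice.

Zheng and Wang (2027) prove that the rate (1) is attainable adaptively, and they compute the risk in a critical window under size restrictions. Their Theorem 2 compares the Hellinger affinity with the second moment of the likelihood ratio at half the amplitude. For small $\eta$, this locates $\mu^*(\eta)$ up to absolute constants through an implicit overlap equation. The factor two prevents it from giving sharp constants, and the affinity does not determine the order of $1-\mathcal R^*$ when the risk is close to one.

For sparse vectors, the detection boundary is due to Ingster (1997); see also Donoho and Jin (2004). Error exponents in several vector regimes were obtained by Ligo, Moustakides and Veeravalli (2015) and Mukherjee and Sen (2020). The vector threshold used below overlaps with these results. We prove it in the uniform form that we need.

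### 1.2 Our contributions

1. Theorem 1, the principal result, gives $\mu^*(\alpha,\beta)$ up to a factor $1+o(1)$. It requires no balance between the two sides, no growth of $s_1$ or $s_2$, and no relation among $\alpha$, $\beta$ and the dimensions.
2. Corollary 1 derives exact error exponents. These include two phases beyond the sum and scan phases of Goswami and Mukherjee (2026).
3. Theorem 2 replaces (1) by an explicit rate with absolute constants, valid for all shapes and all $\eta\in(0,1)$. As $\eta\to1$, it shows an iterated-logarithm phase that is absent from (1). Its proof also applies to non-Gaussian noise.

Section 2 states the theorems and Section 3 describes the tests. Section 4 compares the results with earlier work, and Section 5 discusses their limits. The proofs are in the supplementary material.

### 1.3 Notation

For integers $1\le s\le d$, put
$$\varepsilon=s/d,\qquad m=s^2/d,\qquad \ell=\log(d/s),\qquad H=s(\ell+1)\ge\log\tbinom ds .$$
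A subscript $j$ on any quantity defined from $(s,d)$ means that it is computed from $(s_j,d_j)$. We write $\bar\Phi$ for the standard normal tail and $z_\alpha=\bar\Phi^{-1}(\alpha)$. The relations $a\sim b$ and $a\ll b$ mean $a/b\to1$ and $a/b\to0$. The positive constants $c,C$ may change from line to line.

## 2 Main results

For $u,v\ge0$, put $w=(\sqrt u+\sqrt v)^2$ and $\gamma=\log(1+2w/m)$. Define
$$V(u,v)=\begin{cases}\gamma,&\gamma\le 2\ell/3,\\[2pt] 2\big(\sqrt{2\ell-\gamma}-\sqrt{\ell-\gamma}\big)^2,&2\ell/3<\gamma\le\ell,\\[2pt] \frac2s\big(\sqrt{s\ell+u}+\sqrt v\big)^2,&\gamma>\ell.\end{cases}$$
This is the squared amplitude needed to detect an $s$-sparse vector in $\mathbb R^d$ when $u=z_\alpha^2/2$ and $v=z_\beta^2/2$. For matrices, let
$$R^\sharp(u,v)=\frac{V_1(u,v)}{m_2}\wedge\frac{V_2(u,v)}{m_1}\wedge\frac{V_1(u+H_2,v)}{s_2}\wedge\frac{V_2(u+H_1,v)}{s_1}.$$

**Theorem 1.** *For every $\alpha_0\in(0,1/2)$ and $\delta>0$, there is $\varepsilon_0>0$ such that the following holds whenever $s_1/d_1\le\varepsilon_0$ and $s_2/d_2\le\varepsilon_0$.*

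1. *For all $\alpha,\beta\in(0,\alpha_0]$, with $u=z_\alpha^2/2$ and $v=z_\beta^2/2$,*
$$(1-\delta)R^\sharp(u,v)\le\mu^*(\alpha,\beta)^2\le(1+\delta)R^\sharp(u,v).$$
2. *For all $\eta\in(0,\alpha_0]$, the same bounds hold for $\mu^*(\eta)^2$ with $u=v=z_{\eta/2}^2/2$.*

The second theorem places no restriction on the parameters. Define
$$U(z)=\log\Big(1+\frac ds\big(e^{z/s}-1\big)\Big).$$
This lies between $\frac12$ and $1$ times $\log(1+z/m)+z/s$. Let
$$R(z)=U_1(U_2(z))\wedge U_2(U_1(z))\wedge\frac{U_1(z+H_2)}{s_2}\wedge\frac{U_2(z+H_1)}{s_1}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $s_1,s_2,d_1,d_2$ and all $\eta\in(0,1)$,*
$$cR(w_\eta)\le\mu^*(\eta)^2\le CR(w_\eta),\qquad w_\eta=-\log\big(1-(1-\eta)^2\big).$$

The main difficulty is the lower bound in Theorem 1. A plain second moment bound loses constants in the error exponent, even for a single Gaussian shift. Instead, we interpolate between the matrix problem and a vector problem using the formula of Kahane (1985). We then show that the overlaps on which the comparison fails have negligible posterior weight. This transfers the whole trade-off between the two errors.

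We also use fractional moments in the manner of Gallager (1965), the classical change of measure through an intermediate law, and reverse hypercontractivity. Zheng and Wang (2027) use a form of the last of these as well.

## 3 Upper bounds

### 3.1 Tests attaining the sharp constant

In the *vector problem at strength $y$*, we observe $Y\sim N(X,I_d)$. Under the null, $X=0$. Under the alternative, $s$ coordinates of $X$ are at least $\sqrt y$ and the others vanish. We use a score, a count and a scan:
$$d^{-1/2}\sum_i f(Y_i),\qquad \sum_i\mathbf 1\{Y_i>\tau\},\qquad \max_{|A|=s}s^{-1/2}\sum_{i\in A}Y_i .$$
Here $f$ is a bounded approximation of the standardized likelihood ratio of one coordinate.

**Proposition 1.** *Fix $\kappa>0$ and $\alpha_0<1/2$. Consider any sequence of vector problems with $s/d\to0$, $\alpha,\beta\le\alpha_0$ and $y\ge(1+\kappa)V(z_\alpha^2/2,z_\beta^2/2)$. Eventually, a test based on one of the three statistics has errors at most $\alpha$ and $\beta$.*

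We pass to matrices with the four reductions of Knight and Chhor (2026), using these vector tests in place of theirs. The normalized row sums form a vector problem of strength $\mu^2m_2$. This gives the first term of $R^\sharp$.

The normalized row sums over the true column set form a vector problem of strength $\mu^2s_2$. We run the vector test on every set of $s_2$ columns at level $\bar\Phi(\sqrt{2(u+H_2)})$. This level is at most $e^{-H_2}\alpha$, because $e^{z^2/2}\bar\Phi(z)$ is decreasing. A union bound then gives the third term. Transposition gives the other two, so Proposition 1 implies the upper bound in part 1 of Theorem 1.

### 3.2 Non-asymptotic tests

Replace each entry by the bit $\mathbf 1\{\mathbf Y_{ij}>\mu/2\}$. The *nested count* flags each row that contains enough ones, and rejects if enough rows are flagged. The *Bonferroni count* applies the nested count to every set of $s_2$ columns, and rejects if any application rejects. For any noise density, put
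$$J(\mu)=-\log\big(1-\mathbb P(|\mathbf E_{11}|\le\mu/2)^2\big).$$

**Proposition 2.** *There is an absolute constant $C$ such that, if $J(\mu)\ge CR(w_\eta)$, then one of these two tests or their transposes, with suitable cutoffs, has risk less than $\eta$.*

For Gaussian noise, comparing a square with its inscribed disc gives $J(\mu)\ge\mu^2/8$. The upper bound in Theorem 2 follows.

## 4 Comparison with existing results

### 4.1 Fixed error levels

For fixed $\eta$, concavity of $U$ gives $R(w_\eta)\asymp_\eta R(1)$, and Theorem 2 characterizes the same quantity as (1). For sparse shapes and $\eta<1/2$, Theorem 1 supplies the leading constant.

If the levels are fixed, $H_1\asymp H_2$ and $m_1,m_2\to\infty$, then
$$R^\sharp\sim\frac{(z_\alpha+z_\beta)^2d_1d_2}{s_1^2s_2^2}\wedge\frac{2(H_1+H_2)}{s_1s_2}.$$
This is the boundary of Butucea and Ingster (2013).

### 4.2 Error exponents

**Corollary 1.** *Let $\varepsilon_1,\varepsilon_2\to0$ and fix $\delta>0$. Suppose that one of the following holds:*

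1. *$\Lambda=\mu^2s_1s_2$ and $h=H_1+H_2$;*
2. *$\mu^2s_2=O(1)$, $\Lambda=m_1(e^{\mu^2s_2}-1)$ and $h=H_2$;*
3. *$s_2=O(m_1)$, $\mu^2m_1=O(1)$, $\Lambda=m_2(e^{\mu^2m_1}-1)$ and $h=0$.*

*If $\Lambda\to\infty$ and $\Lambda\ge(2+\delta)h$, then*
$$-\log\mathcal R^*(\mu)\sim\frac{(\Lambda-2h)^2}{8\Lambda}.$$

Case 1 extends the scan exponent of Goswami and Mukherjee (2026) to all sparse shapes. In case 2, the sum test has exponent $o(\Lambda)$, and the energy $\mu^2s_1s_2=o(H_1)$ is far below the scan threshold. In case 3, the sum test has a strictly smaller exponent as soon as $\mu^2m_1$ is bounded away from zero.

### 4.3 Risk close to one

The terms $\phi_{12}$ and $\phi_{21}$ in (1) correspond to linearizing the outer function in the first two terms of $R$. This linearization can fail when $\eta\to1$.

Take $s_1=1$, $d_1=\lceil e^{n^2}\rceil$, $s_2=n$, $d_2=n^2$ and $(1-\eta)^2=n/d_1$. The four terms of $R(w_\eta)$ are of order $\log n$, $\log\log n$, $n$ and $n$. Hence $\mu^*(\eta)^2\asymp\log\log n$. The linearized terms $U_2(w_\eta)/m_1$ and $U_1(w_\eta)/m_2$ are of order $n$ and $\log n$.

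### 4.4 Other noise distributions

**Corollary 2.** *Up to absolute constants, for all shapes and all $\eta\in(0,1)$, the separation $\mu^*=\mu^*(\eta)$ satisfies $\mu^*\wedge(\mu^*)^2\asymp R(w_\eta)$ under standard Laplace noise and $\log(1+(\mu^*)^2)\asymp R(w_\eta)$ under standard Cauchy noise.*

## 5 Discussion

For sparse shapes and error levels bounded away from $1/2$, the matrix problem is, to first order, exactly as hard as the easiest of four vector problems. We have not found the sharp constant when a side is proportional to its ambient dimension, or when the risk is at least $1/2$. In those cases we have only Theorem 2.

Our tests use $s_1$ and $s_2$, and the Bonferroni tests need not run in polynomial time. We leave open the exact cost of adaptation at each error level.

# Supplementary Material

## A Proof of lower bounds

Write $t=\mu^2$. For a support $S=S_1\times S_2$, let $\mathbb P_S$ be the law with mean $\mu\mathbf 1_S$. Let $\mathbb P_\pi$ be the uniform mixture of these laws, and let $L=d\mathbb P_\pi/d\mathbb P_0$.

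For two supports, put $W_j=|S_j\cap S_j'|$. We write $\mathsf P$ and $\mathsf E$ when $S,S'$ are independent and uniform, so that $\mathbb E_0L^2=\mathsf Ee^{tW_1W_2}$. By Hoeffding (1963, Theorem 4), replacing $W_j$ by a $\mathrm{Bin}(s_j,\varepsilon_j)$ variable can only increase the mean of a convex function. For $y\ge0$ and integers $b\ge1$, we have
$$\mathsf Ee^{yW_j}\le e^{m_j(e^y-1)},\qquad \mathsf P(B\subset S'_j)\le\varepsilon_j^{|B|},\qquad\mathsf P(W_j\ge b)\le(em_j/b)^b.\tag{2}$$

**Conventions for Theorem 1.** It suffices to treat an arbitrary sequence of problems with $\varepsilon_1,\varepsilon_2\to0$. We pass to subsequences freely, so every ratio considered has a limit in $[0,\infty]$. Constants may depend on the subsequence.

The numbers $u,v$ are bounded away from zero, and $ce^{-2u}\le\alpha\le e^{-u}$. The same bounds hold for $\beta$ and $v$. We call a quantity *negligible* if it is $o(e^{-Cw})$ for every $C$. A negligible quantity is $o(\alpha\wedge\beta)$.

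A vector problem with $\varepsilon\to0$ lies in one of three regimes.

- **(G)** $w=O(m)$. Then $V=\gamma=O(1)$.
- **(C)** $m\ll w\ll H$. Then $\gamma\to\infty$ and $\gamma/\ell\to a\in[0,1]$. We have $V\sim\gamma$ if $a\le2/3$, and $V\sim2\ell(\sqrt{2-a}-\sqrt{1-a})^2$ otherwise.
- **(S)** $H=O(w)$. Then $V$ is given by its third expression.

These descriptions give a *stability property*. Changing $u$ and $v$ by $o(w)$ changes $V$ by a factor $1+o(1)$. In regime (C), the same is true of any change that preserves the order of $w$.

We call a strength *infeasible* if eventually no randomized test of $\mathbb P_0$ against $\mathbb P_\pi$ has errors at most $\alpha,\beta$. It suffices to consider likelihood ratio tests. These are permutation invariant and nondecreasing in every coordinate. Hence infeasibility passes to smaller strengths.

For fixed $\theta\in(0,1]$, let
$$D_\theta(Q\|P)=\theta^{-1}\log\mathbb E_P(dQ/dP)^{1+\theta}.$$
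This Rényi divergence obeys the data processing inequality and dominates the Kullback–Leibler divergence. Hölder's inequality gives
$$Q(\mathcal A)^{(1+\theta)/\theta}\le P(\mathcal A)\,e^{D_\theta(Q\|P)}.\tag{3}$$
We write $D_\theta(y)$ for $D_\theta(\mathbb P_\pi\|\mathbb P_0)$ in the vector problem at strength $y$.

By symmetry, $\mathbb E_0L^{1+\theta}=\mathbb E_SL^\theta$. We bound such moments by the following *conditioning step*. First integrate out some pure-noise coordinates, using Jensen's inequality. Then group the supports $S'$ by their intersection with $S$, and apply $(\sum x_i)^\theta\le\sum x_i^\theta$ together with (2).

### A.1 Proof of the lower bound in Theorem 1

The lemmas used here are proved in Section A.3. Fix $\kappa\in(0,1/4)$, and put $t=(1-2\kappa)R^\sharp(u,v)$ and $x=ts_2$. We show that $(1-\kappa)t$ is infeasible. By symmetry, assume $H_2\le H_1$.

**Case 1: $H_2=O(w)$.** We use $x\le(1-2\kappa)V_1(u+H_2,v)$. If $H_1=O(w)$, Lemma 4(a) applies. If $w=O(m_1)$, Lemma 4(b) applies, by convexity of the exponential.

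Otherwise $m_1\ll w\ll H_1$, and stability gives $x\le(1-\kappa)V_1(u,v)$ eventually. Revealing $S_2$ leaves a vector problem at strength $x$, which is infeasible by Lemma 5.

**Case 2: $w\ll H_2$.** Stability gives $x\le(1-\kappa)V_1(H_2,0)$ eventually.

*Step 1: preliminary bounds.* Since $H_2\le H_1$, each of the three expressions for $V$ gives $V_1(H_2,0)\le6\log(1+2H_2/m_1)$. Thus
$$m_1(e^{x/6}-1)\le2H_2.\tag{4}$$
Convexity and the inequality $e^{3y}-1\ge3e^y(e^y-1)$ then yield, for $b\le s_2/36$,
$$\log\mathsf Ee^{2tbW_1}\le\frac{36b}{s_2}m_1(e^{x/18}-1)\le\zeta b,\qquad\zeta=24(\ell_2+1)e^{-x/18}.\tag{5}$$

Put $\bar m_j=(1+\kappa/4)m_j$. Apply (2) and a Chernoff bound with $y=\log(1+\kappa/4)$. This shows that, for all sufficiently small $\delta>0$,
$$\mathsf E[e^{2\delta W_j};W_j>\bar m_j]\le e^{-cm_j}.\tag{6}$$

We introduce two vector experiments. The *row experiment* observes $\sqrt{t\bar m_2}\,\mathbf 1_{S_1}$ in standard Gaussian noise. The *column experiment* observes $\sqrt{t\bar m_1}\,\mathbf 1_{S_2}$ in the same way. Their strengths are at most $(1-\kappa)V_1(u,v)$ and $(1-\kappa)V_2(u,v)$, respectively.

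In the notation of Lemma 6, the matrix experiment has kernel $K_0=tW_1W_2$. The two vector experiments have kernels $K_1=t\bar m_2W_1$ and $K_1=t\bar m_1W_2$. Choose either one, and let $L_r$ be the likelihood ratio of the interpolated experiment. In particular $L_0=L$.

*Step 2: large column overlaps.* Let $b_2\ge cs_2$. Given the true support $S$, let $L_r^+$ be the part of the average defining $L_r$ that comes from supports with $W_2>b_2$. Take $\theta$ from Lemma 3(ii), applied to $(s_1,d_1)$ with $h=H_2$ and $y=x$.

In the conditioning step, integrate out all observations indexed by a column outside $S_2$. The supports with $S_2'\cap S_2=B$ then contribute at most $\varepsilon_2^{|B|}$ times a vector likelihood ratio for $S_1$. For the column experiment there is also an independent lognormal factor. Hence
$$\mathbb E_S(L_r^+)^\theta\le\sum_{B\subset S_2,\ |B|>b_2}\exp\big\{\theta\big(\Psi(|B|)-|B|\ell_2\big)\big\},$$
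where
$$\Psi(b)=\begin{cases}D_\theta\big((1-r)tb+rt\bar m_2\big)&\text{for the row experiment},\\ D_\theta\big((1-r)tb\big)+\frac{1+\theta}2rt\bar m_1b&\text{for the column experiment}.\end{cases}$$
Eventually $\bar m_2\le b_2$. Lemma 3(ii) therefore gives $\Psi(b)\le(1-\kappa/4)bH_2/s_2+o(H_2)$ in both cases. Since $s_2=o(H_2)$, we obtain, uniformly in $r$,
$$\mathbb E_S(L_r^+)^\theta\le e^{-cH_2}.\tag{7}$$

*Step 3: two sufficient conditions.* Taking $r=0$ in (7), and applying Jensen's inequality to the remaining part of $L$, gives
$$\mathbb E_0L^{1+\theta}\le\mathsf E[e^{K_0};W_2\le b_2]^\theta+o(1).\tag{8}$$
If this shows that $\log\mathbb E_0L^{1+\theta}=o(w)$, then Lemma 1(ii) finishes the proof.

We claim that it also suffices to have, for one of the two vector experiments,
$$m_1\ge1/H_2\quad\text{and}\quad\mathsf E[e^{2K_0};K_0>K_1,\ W_2\le b_2]\text{ negligible}.\tag{9}$$

Let $\mathsf E_r$ be the expectation over the true support and a posterior draw, as in Lemma 6. We have $\mathbb E_SL_r^{-1}=1$, and hence $\mathbb E_SL_r^{-\theta}\le1$. By the Cauchy–Schwarz inequality and (7),
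$$\mathsf E_r\mathbf 1\{W_2>b_2\}\le\mathbb E_S(L_r^+/L_r)^{\theta/2}\le e^{-cH_2}.$$
For $g\ge0$, bound the posterior mean of $g$ by the square root of the posterior mean of $g^2$. The Cauchy–Schwarz inequality then gives
$$\mathsf E_rg\le\big(\mathsf E[g^2e^{(1-r)K_0+rK_1}]\big)^{1/2}.$$
Since $K_0^2\le e^{K_0}$, every event $\mathcal B\subset\{K_0>K_1\}$ satisfies $\mathsf E_r[K_0;\mathcal B]\le\mathsf E[e^{2K_0};\mathcal B]^{1/2}$.

Put $k=H_2+m_1(e^{3x}-1)$. By (2), $\mathsf E[e^{2K_0};K_0>k]\le e^{-k}\mathsf Ee^{3xW_1}\le e^{-H_2}$. By (4) and $m_1\ge1/H_2$, we have $k\le H_2^C$. Therefore
$$\mathsf E_r(K_0-K_1)_+\le ke^{-cH_2}+e^{-H_2/2}+\mathsf E[e^{2K_0};K_0>K_1,W_2\le b_2]^{1/2},$$
which is negligible. If the matrix experiment had a test with errors $\alpha,\beta$, Lemma 6 would give a vector test with errors $(1+o(1))\alpha$ and $(1+o(1))\beta$. This contradicts Lemma 5 and stability, and proves the claim.

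*Step 4: the case $\zeta\to0$.* Take $b_2=s_2/36$. If $m_2=O(w)$, then (5) and (2) give
$$\mathsf E[e^{K_0};W_2\le b_2]\le\mathsf Ee^{\zeta W_2}=e^{o(w)},$$
and we conclude by (8).

If $m_2\gg w$, then (5) and (6) show that $\mathsf E[e^{2K_0};\bar m_2<W_2\le b_2]\le e^{-cm_2}$, which is negligible. When $m_1\ge1/H_2$, this is (9) for the row experiment.

When $m_1<1/H_2$, (4) gives $x=O(\log(1/m_1))$. Thus $m_1e^{t\bar m_2}\le m_1e^{2\varepsilon_2x}\to0$, and (2) gives $\mathsf E[e^{K_0};W_2\le\bar m_2]\le1+o(1)$. We again conclude by (8).

*Step 5: the case where $\zeta$ is bounded away from zero.* Now $x=O(\log\ell_2)$. Fix $\delta$ as in (6) and put $b_1=\delta/t=\delta s_2/x$. If $x$ is bounded, take $b_2=b_1$.

If $x\to\infty$, take $b_2=s_2/36$. Then $\zeta\le\ell_2/4$ eventually, and (2) gives $\mathsf P(W_2=b)\le(ex\varepsilon_2/\delta)^b\le e^{-b\ell_2/2}$ for $b>b_1$. With either choice of $b_2$,
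$$\mathsf E[e^{2K_0};b_1<W_2\le b_2]\le2e^{-\ell_2(b_1\vee1)/4}.\tag{10}$$
The right side tends to zero. Moreover, $\ell_2b_1\ge\delta m_1/24$ by (4). On $\{W_2\le b_1\}$ we have $K_0\le\delta W_1$.

If $m_1\gg w$, then (6) and (10) give (9) for the column experiment. If $m_1=O(w)$, then (2) and (10) give $\mathsf E[e^{K_0};W_2\le b_2]\le e^{C\delta w}+o(1)$. Here $\delta$ is arbitrarily small, and neither $C$ nor $\theta$ depends on it. So (8) gives $\log\mathbb E_0L^{1+\theta}=o(w)$. This proves the lower bound in part 1. ∎

### A.2 Proof of the lower bound in Theorem 2

In this subsection, $w=w_\eta$ and $R=R(w)$. The inequality of Bretagnolle and Huber (1979) states that $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$. Hence $\mathcal R^*\ge\eta$ whenever $\mathbb E_0L^2\le e^w$. It suffices to prove that
$$\mathsf Ee^{tW_1W_2}\le e^w\quad\text{for }0<t\le R/400,\tag{11}$$
where we now take independent $W_j\sim\mathrm{Bin}(s_j,\varepsilon_j)$. The bounds on $W_j$ in (2) remain valid.

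Let $\Gamma(y)=s\log(1+\varepsilon(e^y-1))$ be the binomial cumulant generating function. It is convex, and its inverse is $U$. It satisfies $my\le\Gamma(y)\le m(e^y-1)$, and $m(e^y-1)\le2\Gamma(y)$ whenever $\Gamma(y)\le1$. Put
$$A(t)=\Gamma_1(\Gamma_2(t))+\Gamma_2(\Gamma_1(t)),\qquad g(b)=\Gamma_1(tb).$$
The left side of (11) equals $\mathsf Ee^{g(W_2)}$. By convexity, $A(t)\le2wt/R$ for $t\le R$.

Assume $H_2\le H_1$. If $w\ge H_2$, then $g(s_2)\le(w+H_2)t/R\le w$, and (11) follows. Suppose from now on that $w<H_2$.

*Step 1: a bound for $t\le R/200$.* We have $\ell_1+1\le2\log(1+H_1/m_1)$. Concavity then gives $H_2/s_1\le2\log(1+H_2/m_1)$, and so $U_1(2H_2)\le6\log(1+H_2/m_1)$. Thus $x=ts_2$ satisfies $m_1(e^{10x}-1)\le H_2$. Since $e^{10x}-1\ge10e^x(e^x-1)$,
$$g(b)\le\zeta b\quad(b\le s_2),\qquad\text{where now }\zeta=(\ell_2+1)e^{-x}/10.$$

Suppose $\zeta\le1$. By (2), the integers $b>e^3m_2$ contribute at most $\sum_{b\ge1}e^{-b}<1$ to $\mathsf Ee^{g(W_2)}$. For the others, $g(b)\le A(e^3t)$.

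Suppose $\zeta>1$. Then $\ell_2>9$, and both $x$ and $\zeta$ are at most $(\ell_2+1)/10$. For $b>1/t$,
$$e^{g(b)}\mathsf P(W_2=b)\le(e^{\zeta}ex\varepsilon_2)^b\le e^{b(\zeta+x-\ell_2)}\le e^{-b}.$$
For $b\le1/t$, we have $g(b)\le2m_1tb\le b\,\Gamma_1(2t)$. These terms contribute at most $e^{A(2t)}$.

In both cases,
$$\mathsf Ee^{tW_1W_2}\le e^{A(e^3t)}+1\le e^{w/4}+1\le e^{w\vee1}.$$
This proves (11) for $w\ge1$.

*Step 2: $w<1$ and $t\le R/400$.* Step 1 gives $\mathsf Ee^{g(2W_2)}\le e$. Also $A(4t)\le w/50$, so
$$\mathsf Eg(4W_2)\le m_1(e^{\Gamma_2(4t)}-1)\le2A(4t).$$
Given $W_2\ge b$, the variable $W_2-b$ is stochastically dominated by $W_2$: restart the Bernoulli trials after the $b$-th success. By convexity of $g$,
$$\mathsf E[e^{g(W_2)};W_2\ge b]\le\mathsf P(W_2\ge b)\,e^{g(2b)/2}\sqrt e.\tag{12}$$

If $g(2)\le1$, let $b\ge1$ be the largest integer with $g(2b)\le1$. Then $g(4b)>1$, so $\mathsf P(W_2\ge b)\le2A(4t)$. On $\{W_2<b\}$ we have $e^{g(W_2)}-1\le2g(W_2)$. Together with (12), this gives $\mathsf Ee^{g(W_2)}-1\le(4+2e)A(4t)$.

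If $g(2)>1$, then $e^{g(2)/2}\le e^{g(2)}-1$. Taking $b=1$ in (12) gives
$$\mathsf Ee^{g(W_2)}-1\le\sqrt e\,m_2(e^{\Gamma_1(2t)}-1)\le2\sqrt e\,A(2t).$$
Both bounds are at most $w$, and (11) follows. ∎

### A.3 Lemmas for the proof of the lower bound

We return to the conventions for Theorem 1.

**Lemma 1.** *Fix $\rho,\kappa\in(0,1)$ and $\theta\in(0,1]$.*

*(i) Let $Q$ be a finite mixture of shifts of $\mathbb P_0$, and obtain $Q'$ by dividing each shift by $\rho$. If $\mathbb P_0(\mathcal A)\ge1/2$, then $Q(\mathcal A)\ge\exp\{-C(1+D_\theta(Q'\|\mathbb P_0))\}$, where $C=C(\rho,\theta)$.*

*(ii) If $D_\theta(\mathbb P_\pi\|\mathbb P_0)=o(w)$ at strength $t$, then $(1-\kappa)t$ is infeasible.*

*Proof.* (i) Let $L'=dQ'/d\mathbb P_0$ and $\mathcal B=\{L'\ge1/2\}$. Then $Q'(\mathcal B)\ge1/2$, so (3) gives $\mathbb P_0(\mathcal B)\ge ce^{-D_\theta(Q'\|\mathbb P_0)}$.

Let $Z,Z'$ be $\rho$-correlated standard Gaussian vectors. Reverse hypercontractivity (Borell, 1982) gives
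$$\mathbb P(Z\in\mathcal A,Z'\in\mathcal B)\ge\big(\mathbb P_0(\mathcal A)\mathbb P_0(\mathcal B)\big)^{1/(1-\rho)}.$$
Finally, $Q(\mathcal A)=\mathbb E[L'(Z')\mathbf 1_{\mathcal A}(Z)]$ is at least half of this probability.

(ii) If $w$ is bounded, the total variation distance tends to zero by Pinsker's inequality. If $w\to\infty$ and $u\asymp w$, then (3) shows that the power of a level-$\alpha$ test tends to zero. Otherwise $v\asymp w\to\infty$. Part (i), with $\rho^2=1-\kappa$, then bounds the type II error below by $e^{-o(w)}>\beta$. ∎

**Lemma 2.** *Let $\varepsilon'\sim\varepsilon\to0$. Let $M_\lambda$ be the law of $d$ independent coordinates, each $N(\sqrt y,1)$ with probability $\lambda\varepsilon'$ and $N(0,1)$ otherwise. Uniformly over $\lambda,\lambda'\in[0,1]$ and bounded $y$,*
$$D_\theta(M_\lambda\|M_{\lambda'})\le\Big(\frac{1+\theta}2(\lambda-\lambda')^2+o(1)\Big)m(e^y-1).$$

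*Proof.* With respect to $N(0,1)$, one coordinate has density $1+\lambda\xi$, where $\xi=\varepsilon'(e^{\sqrt yZ-y/2}-1)\ge-\varepsilon'$. For bounded $y$,
$$\mathbb E_0\xi=0,\qquad d\,\mathbb E_0\xi^2\sim m(e^y-1),\qquad d\,\mathbb E_0|\xi|^3\le C\varepsilon m(e^y-1).\tag{13}$$
For $z\ge-1$, we have $(1+z)^{1+\theta}\le1+(1+\theta)z+\frac{\theta(1+\theta)}2z^2+C|z|^3$. Apply this to $z=(\lambda-\lambda')\xi/(1+\lambda'\xi)$ and integrate against the density $1+\lambda'\xi$. The linear term vanishes. Since $1+\lambda'\xi\ge1-\varepsilon'$, the result follows from (13) and independence. ∎

**Lemma 3.** *Consider vector problems with $\varepsilon\to0$, and fix $\kappa\in(0,1)$.*

*(i) In regime (C), if $y\le(1-\kappa)V(u,v)$, then $D_\theta(y)=o(w)$ for some fixed $\theta$.*

*(ii) If $h\to\infty$ and $y\le(1-\kappa)V(h,0)$, then for some fixed $\theta$, uniformly in $\rho\in[0,1]$,*
$$D_\theta(\rho y)\vee\tfrac{1+\theta}2m\rho y\le(1-\kappa/2)\rho h+o(h).$$

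*Proof.* The conditioning step, with all coordinates outside the support integrated out, gives
$$\theta D_\theta(y)\le s\log\big(1+e^{\theta(1+\theta)y/2-\theta\ell}\big).\tag{14}$$

(i) Here $w\asymp se^{\gamma-\ell}$, so
$$D_\theta(y)/w\le C\exp\{(1-\theta)\ell-\gamma+\theta(1+\theta)y/2\}.$$
Recall that $a=\lim\gamma/\ell$. In each of the following cases, the exponent tends to $-\infty$.

- If $a\le2/3$, take $\theta=1$. The exponent is $y-\gamma$.
- If $2/3<a<1$, take $\theta=\lim\ell/V-1/2\in(0,1)$. The identity $(\ell-V/2)^2=2V(\ell-\gamma)$ shows that the exponent is $o(\ell)$ at $y=V$. It is therefore at most $-c\ell$ for $y\le(1-\kappa)V$.
- If $a=1$, then $V\sim2\ell$. Taking $\theta=\kappa/2$ makes the exponent at most $-c\ell$.

(ii) Use the regimes with $w=h$. In (C) and (S), we have $my=o(h)$. In (C), the bound on $D_\theta$ follows from (i) and monotonicity in the strength. In (S), take $\theta=\kappa/2$. Then $s=o(h)$, and (14) gives
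$$D_\theta(\rho y)\le O(s)+\big(\rho(1-\kappa/2)(s\ell+h)-s\ell\big)_+\le(1-\kappa/2)\rho h+o(h).$$

In (G), take $\theta=\kappa/2$ again. By convexity, $m\rho y\le m(e^{\rho y}-1)\le2(1-\kappa)\rho h$. By Lemma 2, it suffices to show that $D_\theta(\rho y)\le D_\theta(M_1\|M_0)+O(1)$, where $M_1$ has strength $\rho y$ and $\varepsilon'=\varepsilon$.

Condition the support of $M_1$ to have size at least $s$, and call the resulting likelihood ratio $L'$. Since $s$ is a median of $\mathrm{Bin}(d,s/d)$, we have $L'\le2\,dM_1/dM_0$. Each event $\{L>\tau\}$ is increasing and permutation invariant. Hence
$$\mathbb E_0(L-\tau)_+\le\mathbb E_0[L'-\tau;L>\tau]\le\mathbb E_0(L'-\tau)_+.$$
Integrating against $\tau^{\theta-1}d\tau$ gives $\mathbb E_0L^{1+\theta}\le\mathbb E_0(L')^{1+\theta}$, as required. ∎

**Lemma 4.** *Fix $\kappa\in(0,1)$. Let $\varepsilon_1\to0$ and $w\to\infty$, and suppose that $\varepsilon_2\to0$ or $d_2=1$. Assume $s_2\ell_2=O(w)$, together with one of the following:*

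*(a) $H_1=O(w)$, $\Lambda=ts_1s_2$ and $h=s_1\ell_1+s_2\ell_2$;*

*(b) $w=O(m_1)$, $\Lambda=m_1(e^{ts_2}-1)$ and $h=s_2\ell_2$.*

*If $\Lambda\le2(1-\kappa)(\sqrt{u+h}+\sqrt v)^2$, then $t$ is infeasible.*

*Proof.* We may assume equality in the last condition. Then $\Lambda\asymp w$, and $ts_2=O(1)$ in case (b). Define laws $Q_\lambda$ for $\lambda\in[0,1]$ as follows.

- In (a), use a uniform support and amplitude $\lambda\mu$.
- In (b), use amplitude $\mu$ and a uniform $S_2$. Plant each row independently with probability $\lambda\varepsilon'$, where $\varepsilon'=\varepsilon_1(1+\varepsilon_1^{1/4})$.

Suppose that a likelihood ratio test with acceptance region $\mathcal A$ has errors at most $\alpha,\beta$. In (b), the probability under $Q_1$ of planting fewer than $s_1$ rows is at most $\exp\{-m_1/(4\sqrt{\varepsilon_1})\}$, which is negligible. The test is monotone, so in both cases
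$$Q_1(\mathcal A)\le(1+o(1))\beta.\tag{15}$$

Take $\theta=\kappa/2$. We claim that, uniformly in $\lambda$,
$$D_\theta(Q_\lambda\|\mathbb P_0)\le\Big(\frac{1+\theta}2\lambda^2\Lambda-h\Big)_++o(w),\qquad D_\theta(Q_\lambda\|Q_1)\le\frac{1+\theta}2(1-\lambda)^2\Lambda+o(w).\tag{16}$$
For the second bound, reveal the support in (a). In (b), reveal $S_2$ and use Lemma 2.

For the first bound, use the conditioning step. In (a), it produces $2^{s_1+s_2}=e^{o(w)}$ terms. An intersection of size $a\times b$ contributes at most
$$\exp\Big\{\theta\Big(\frac{1+\theta}2\lambda^2tab-a\ell_1-b\ell_2\Big)\Big\},$$
and $a\ell_1+b\ell_2\ge hab/(s_1s_2)$. In (b), integrate out the columns outside $S_2$. This produces $2^{s_2}=e^{o(w)}$ terms. By Lemma 2 and $m_1(e^{tb}-1)\le\Lambda b/s_2$, an intersection of $b$ columns contributes at most
$$\exp\Big\{\theta\frac b{s_2}\Big(\frac{1+\theta}2\lambda^2\Lambda-h\Big)+o(w)\Big\}.$$
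This proves (16).

If $v=o(w)$, then $u\sim w$, and (16) gives $D_\theta(Q_1\|\mathbb P_0)\le(1-\kappa/2)u+o(w)$. By (3), $Q_1(\mathcal A)\to1$, which contradicts (15).

Now let $v\asymp w$, and choose $\lambda=\sqrt{u+h}/(\sqrt{u+h}+\sqrt v)$. The two divergences in (16) are at most $(1-\kappa/2)u+o(w)$ and $(1-\kappa/2)v+o(w)$.

We next show that $Q_\lambda(\mathcal A)\ge e^{-o(w)}$. If $u\asymp w$, this follows from (3) applied to the complement of $\mathcal A$. If $u=o(w)$, replace $t$ by $(1+\delta)t$, which multiplies $\Lambda$ by at most $1+C\delta$. For small fixed $\delta$, the first bound in (16) is still $o(w)$, so Lemma 1(i) applies.

A further use of (3) gives $Q_1(\mathcal A)\ge e^{-(1-\kappa/2)v-o(w)}$. This contradicts (15), since $\beta\le e^{-v}$. ∎

**Lemma 5.** *In the vector problem with $\varepsilon\to0$, the strength $y=(1-\kappa)V(u,v)$ is infeasible for every fixed $\kappa\in(0,1)$.*

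*Proof.* In regime (C), apply Lemma 3(i) at strength $(1-\kappa/2)V$, followed by Lemma 1(ii). In (S), and in (G) with $w\to\infty$, apply Lemma 4 with $d_2=1$.

It remains to treat (G) with bounded $w$. Let $\Lambda=\lim m(e^y-1)$, so that $\Lambda<\lim(z_\alpha+z_\beta)^2$. Take $\varepsilon'=\varepsilon(1+\varepsilon^{1/4})$. As in (15), a likelihood ratio test with errors at most $\alpha,\beta$ accepts with probability at most $\beta+o(1)$ under $M_1$.

By (13), Lyapunov's theorem and Taylor expansion, $\log(dM_1/d\mathbb P_0)=\sum_i\log(1+\xi_i)$ converges under $\mathbb P_0$ to $N(-\Lambda/2,\Lambda)$. Le Cam's third lemma and the Neyman–Pearson lemma show that the acceptance probability is at least $\bar\Phi(\sqrt\Lambda-z_\alpha)-o(1)$. This exceeds $\beta$ by a constant, a contradiction. ∎

For the last lemma, consider two experiments, indexed by $i=0,1$. Each tests standard Gaussian noise against a uniform mixture of shifts $X_S^i$. Define the *kernels* $K_i(S,S')=\langle X^i_S,X^i_{S'}\rangle$.

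For $r\in[0,1]$, the *interpolated experiment* has shifts $(\sqrt{1-r}\,X^0_S,\sqrt r\,X^1_S)$ and mixture likelihood ratio $L_r$. Under $\mathsf E_r$, the support $S$ is uniform, the data are generated from $S$, and $S'$ is drawn from the posterior.

**Lemma 6.** *Suppose that experiment 0 has a test with errors at most $\alpha,\beta$, and that $\Xi=\sup_r\mathsf E_r(K_0-K_1)_+=o(\beta)$. Then experiment 1 has a randomized test with errors at most $(1+o(1))\alpha$ and $(1+o(1))\beta$.*

*Proof.* For $\delta\in(0,1/2)$, choose a smooth concave function $F_\delta$ on $[0,\infty)$ with $(1-\delta)(z\wedge1)\le F_\delta(z)\le z\wedge1$ and with compactly supported second derivative. For $\tau>0$, put $F(z)=\tau F_\delta(z/\tau)$. Then $z|F''(z)|\le C_\delta$, uniformly in $\tau$.

Let $L_{r,S}$ be the likelihood ratio of the shift indexed by $S$. Gaussian integration by parts gives Kahane's formula
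$$\frac d{dr}\mathbb E_0F(L_r)=\frac12\,\mathbb E_0\Big[F''(L_r)\,\mathsf E\big[L_{r,S}L_{r,S'}(K_1-K_0)\big]\Big].$$
We have $F''\le0$ and $\mathsf E_rg=\mathbb E_0\big[L_r^{-1}\mathsf E[L_{r,S}L_{r,S'}g]\big]$. The derivative is therefore at most $C_\delta\Xi$.

The given test implies $\mathbb E_0(L_0\wedge\tau)\le\tau\alpha+\beta$. Integrating over $r$, we obtain for every $\tau>0$
$$\mathbb E_0(L_1\wedge\tau)\le\tau\alpha'+\beta',\qquad\alpha'=\frac\alpha{1-\delta},\quad\beta'=\frac{\beta+C_\delta\Xi}{1-\delta}.$$
Choose $\tau$ to be the cutoff of the Neyman–Pearson test of size $\alpha'$ in experiment 1. The left side then equals $\tau\alpha'$ plus the type II error of that test. So this error is at most $\beta'$. Let $\delta\to0$ slowly enough that $C_\delta\Xi=o(\beta)$. ∎

## B Proof of upper bounds

### B.1 Proof of Proposition 1

All three statistics are nondecreasing in each coordinate. We may therefore assume that the nonzero means equal $\sqrt y$, with $y=(1+\kappa)V$.

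*Regime (S), and regime (C) with $a=1$.* Reject when the scan exceeds $\sqrt{2(u+H)}$. By a union bound, the type I error is at most $\alpha$. The type II error is at most $\beta$ once $sy\ge2(\sqrt{u+H}+\sqrt v)^2$. This holds eventually, because the right side is $(1+o(1))sV$.

*Regime (C) with $a<1$.* Put $z=\sqrt\gamma\wedge\sqrt{2(\ell-\gamma)}$ and $\tau=\sqrt V+z$. Then $z^2\asymp V\to\infty$, and the definition of $V$ gives $\tau^2/2-z^2=\gamma$. The probabilities that a null coordinate and a signal coordinate exceed $\tau$ satisfy, respectively,
$$p\le e^{-\tau^2/2},\qquad q=\bar\Phi\big(z-(\sqrt{1+\kappa}-1)\sqrt V\big)\ge e^{-z^2/2+cV}.$$
Thus $q/p\to\infty$. Both $sq$ and $mq^2/p$ are at least $me^{\gamma+cV}\gg w$.

Reject when the count exceeds $dp+s(q-p)/2$. By Bernstein's inequality, both errors are at most $\exp\{-c\min(sq,mq^2/p)\}$, which is negligible.

*Regime (G).* Here $y$ is bounded, and we may assume that it converges. The functions
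$$g_y(z)=\frac{e^{\sqrt yz-y/2}-1}{\sqrt{e^y-1}}$$
then converge in $L^2(N(0,1))$ to an increasing function with mean zero and variance one. If $y\to0$, the limit is the identity. Hence there is a fixed, bounded, nondecreasing $f$, with null mean zero and variance one, such that $\mathbb E_0[fg_y]\ge(1+\kappa)^{-1/4}$ eventually.

The score has variance $1+o(1)$ under both hypotheses. Since $m(e^y-1)\ge2(1+\kappa)w$, its mean under the alternative is
$$\sqrt{m(e^y-1)}\,\mathbb E_0[fg_y]\ge(1+\kappa)^{1/4}(z_\alpha+z_\beta).$$
Reject when the score exceeds $(1+\kappa)^{1/4}z_\alpha$.

Let $z$ be $z_\alpha$ or $z_\beta$. It is bounded away from zero, and $z^2=O(m)=o(d)$. A one-sided deviation of size $(1+\kappa)^{1/4}z$ eventually has probability at most $\bar\Phi(z)$. This follows from the central limit theorem if $z$ is bounded, and from Bernstein's inequality if $z\to\infty$. ∎

### B.2 Proof of Proposition 2

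Consider a bit with mean $p$ under the null and mean at least $q=p+\delta$ under the alternative, where $0<\delta<1$. We say that it has *information* $J=-\log(1-\delta^2)$. Viewed as a test, it has risk at most $1-\delta\le e^{-J}$. Its risk is less than $\eta$ if $J>w_\eta$. Recall that $\Gamma=U^{-1}$.

**Lemma 7.** *Consider $d$ independent bits, each with null mean $p$. Under the alternative, an unknown set of $s$ bits have mean at least $q$, and the others have mean $p$. For some $k$, the indicator that their sum exceeds $k$ has information at least $c_0\Gamma(J)$, where $c_0\in(0,1)$ is absolute.*

*Proof.* By monotonicity, assume that the $s$ means equal $q$. Put $\sigma^2=de^{-J}$ and $\rho=\varepsilon(e^J-1)=\varepsilon\delta^2e^J$. Then $\Gamma(J)=s\log(1+\rho)\le s^2\delta^2/\sigma^2$. Since $p$ and $1-q$ are at most $e^{-J}$, the sum has variance at most $\sigma^2$ under both hypotheses.

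First take $k=dp+s\delta/2$. By Bennett's inequality, each error is at most
$$\exp\Big\{-\frac{s\delta}4\log\Big(1+\frac{s\delta}{2\sigma^2}\Big)\Big\}\le\exp\Big\{-\frac{s\delta}8\log\Big(1+\frac\rho\delta\Big)\Big\}\le e^{-\Gamma(J)/16}.$$
The last step is immediate for $\delta\ge1/2$. For $\delta<1/2$, it follows from $\rho/\delta\le1$. This cutoff gives information at least $\Gamma(J)/16-\log4$, which suffices when $\Gamma(J)$ is large.

For the remaining values, let $N_r$ be the sum when the $s$ means equal $p+r\delta$, with $r\in[0,1]$. Let $N_r'$ omit one of these $s$ bits. For integers $k$,
$$\frac d{dr}\mathbb P(N_r>k)=s\delta\,\mathbb P(N'_r=k).$$
Put $\nu=s\delta+\sigma$, which is at least $\delta+\sqrt{1-\delta^2}\ge1$. The mean of $N'_r$ is within $\nu$ of $dp$, and its variance is at most $\sigma^2+s\delta^2/4\le\nu^2$. By Chebyshev's inequality, $|N_r'-dp|\le3\nu$ with probability at least $3/4$.

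This interval contains at most $7\nu$ integers. Summing over them and integrating over $r$, we find $k$ such that
$$\mathbb P(N_1>k)-\mathbb P(N_0>k)\ge\frac{3s\delta}{28\nu}\ge\frac1{20}\Big(1\wedge\sqrt{\Gamma(J)}\Big).$$
This cutoff gives information at least $(1\wedge\Gamma(J))/400$. The two bounds together prove the lemma. ∎

*Proof of Proposition 2.* Each entry bit has information $J=J(\mu)$. Apply Lemma 7 within each row, and then across rows. The nested count has information at least $c_0\Gamma_1(c_0\Gamma_2(J))$. By convexity, this exceeds $w_\eta$ when $J>c_0^{-2}U_2(U_1(w_\eta))$.

For a fixed set of $s_2$ columns, apply Lemma 7 within each row with $s=d=s_2$, for which $\Gamma(J)=s_2J$. Then apply it across rows. By a union bound, the Bonferroni count has risk at most $\exp\{H_2-c_0\Gamma_1(c_0s_2J)\}$. Since $H_2\ge1$, this is less than $e^{-w_\eta}/2\le\eta$ when $J\ge2c_0^{-2}U_1(w_\eta+H_2)/s_2$.

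Transposition gives the other two terms of $R$. ∎

## C Additional justifications

### C.1 Proof of part 2 of Theorem 1

For the upper bound, apply part 1 with $\alpha=\beta=(1-o(1))\eta/2$ and use stability. For the lower bound when $\eta\to0$, use $\mu^*(\eta)\ge\mu^*(\eta,\eta)$ and $z_\eta\sim z_{\eta/2}$.

Suppose now that $\eta$ is bounded away from zero. A test with risk below $\eta$ has errors at most $\alpha,\beta>0$, for some pair with $\alpha+\beta=\eta$. Convexity of $\alpha\mapsto z_\alpha$ on $(0,1/2]$ gives $z_\alpha+z_\beta\ge2z_{\eta/2}$. Increase the smaller level until equality holds.

The resulting $u,v$ are bounded. For bounded $u,v$, stability shows that $R^\sharp(u,v)$ depends asymptotically only on $z_\alpha+z_\beta$. Part 1 now gives the claim. ∎

### C.2 Proof of the corollaries in Section 4

*Proof of Corollary 1.* The number $E=(\Lambda-2h)^2/(8\Lambda)$ solves $2(\sqrt{E+h}+\sqrt E)^2=\Lambda$, and $E\asymp\Lambda$. Fix $\kappa\in(0,1)$ and take $u=v=(1\pm\kappa)E$, so that $\alpha=\beta=e^{-(1+o(1))u}$. It suffices to show that these levels are attainable for the minus sign and unattainable for the plus sign.

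The ratio $2(\sqrt{u+h}+\sqrt u)^2/\Lambda$ is bounded away from one, on the corresponding side. In cases 1 and 2, the Bonferroni test of Section 3.1 gives attainability, and Lemma 4 gives the converse.

In case 3, $u=O(m_2)=o(m_1)$. The second term of $R^\sharp$ equals $m_1^{-1}\log(1+8u/m_2)=O(1/m_1)$. The first is $(1+o(1))8u/(m_1m_2)$, so it is asymptotically no smaller. The third is at least $s_2^{-1}\min\{\log(1+2H_2/m_1),2\ell_1/3\}$, and the fourth is at least $2\ell_1/s_2$. Both are $\gg1/m_1$, because $s_2=O(m_1)$. Since $\mu^2=m_1^{-1}\log(1+8E/m_2)$ and $E=O(m_2)$, Theorem 1 completes the proof. ∎

*Proof of Corollary 2.* For a noise density $f$, the identity $\mathbb E_0L^2=\mathsf Ee^{tW_1W_2}$ holds with $t=\log\int f(z-\mu)^2/f(z)\,dz$. So (11) gives $\mathcal R^*\ge\eta$ when $t\le R(w_\eta)/400$. Proposition 2 gives $\mathcal R^*<\eta$ when $J(\mu)\ge CR(w_\eta)$.

For Laplace noise, $t=\log(\frac23e^\mu+\frac13e^{-2\mu})$ and $\mathbb P(|\mathbf E_{11}|\le\mu/2)=1-e^{-\mu/2}$. Both $t$ and $J$ are of order $\mu\wedge\mu^2$.

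For Cauchy noise, $t=\log(1+\mu^2/2)$ and $\mathbb P(|\mathbf E_{11}|\le\mu/2)=\frac2\pi\arctan(\mu/2)$. Both $t$ and $J$ are of order $\log(1+\mu^2)$. ∎
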